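# Kaplan–Meier Weights in Distribution Regression: the Testable Content of Stute's Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which distributions of right-censored data are compatible with the two conditions of Stute that justify Kaplan–Meier weights in regression. Neither condition can be refuted alone. Together they can, and we give necessary and sufficient inequalities. For a binary covariate these reduce to a moment bound and one inequality for each set of censoring dates. For richer covariates they can be as complicated as an arbitrary linear system. Fix any logit, probit or complementary log-log distribution regression model with a relevant continuous covariate and a regular conditional density, and let censoring be spread evenly over sufficiently many early dates. Then any given rational polytope appears as a section, along elementary directions, of the set of compatible distributions. Nevertheless, a linear program yields a conservative finite-sample test that is consistent against every incompatible distribution. It attains the optimal $n^{-1/2}$ detection rate in Kolmogorov distance, without tail or smoothness conditions.

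## 1. Introduction

Regression methods for a duration $T$, censored by a variable $C$, commonly rest on one of two kinds of assumption. Hazard regression (Cox, 1972) and censored quantile regression (Portnoy, 2003) take $T$ and $C$ to be independent given the covariates $X$. Methods that attach Kaplan–Meier weights to a complete-data criterion use the conditions of Stute (1993, 1996). These say that $T$ and $C$ are marginally independent, and that $X$ does not predict censoring once $T$ is known.

Delgado, García-Suaza and Sant'Anna (2022), henceforth DGS, take the second route to estimate the distribution regression (DR) model of Foresi and Peracchi (1995) and Chernozhukov et al. (2013). They point out that Stute's conditions are weaker than independence of $C$ and $(T,X)$. This raises the question of which patterns of covariate-dependent censoring the conditions actually allow. Conditional independence allows every distribution of the observed data (Tsiatis, 1975; see also Cator, 2004). To our knowledge, the corresponding set for Stute's conditions has not been described.

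In this article, we describe it. An observed distribution is compatible with the conditions exactly when three identified bivariate measures are the margins of one trivariate measure. This gives a complete system of inequalities, for continuous, discrete or mixed durations and without requiring sufficient follow-up. For a binary covariate and finitely many dates, the system can be checked in one pass through the life table.

Our main result shows that this simplicity is lost beyond binary covariates. We fix a DR model with a standard link, a relevant continuous covariate and a regular density; the Cox model is an example. We let censoring be uniform on many early dates, and vary only the covariate distribution of the spells censored at a few of them. The variations that remain compatible with Stute's conditions can form any prescribed rational polytope. The same happens in some models with a three-valued covariate. As a consequence, a distribution can violate the conditions although every dichotomization of its covariates is compatible with them.

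We then show that the joint hypothesis is uniformly testable at the parametric rate. This could not be taken for granted. One of the two conditions is a conditional independence given a possibly continuous variable, and such hypotheses by themselves admit no valid test with nontrivial power (Shah and Peters, 2020). Moreover, Kaplan–Meier integrals need not converge at the parametric rate under heavy censoring. Our argument avoids them by controlling the area between two censoring regions in the unit square.

The closest econometric result is due to D'Haultfœuille (2010). He studies selection that is independent of an instrument given the outcome, which is the second of Stute's conditions, and shows that it is testable when selection probabilities are positive. The equality in Corollary 3.1 is his moment equation, with the selection probability pinned down by the first condition. We show that this equality is not sufficient. Frandsen (2019) tests independent censoring when censoring times are always observed, and Akhmedov (2026) studies refutable exclusion restrictions for competing risks.

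The duality behind Theorem 3.1 is classical (Kellerer, 1964; Strassen, 1965). Theorem 3.2 is a triangular version of the criteria of Gale (1957) and Ryser (1957); see also Gutmann et al. (1991), and Chen et al. (2016) for staircase arrays. He et al. (2021) study the related trade-off between independent signals about a common state, and solve it explicitly for two signals and two states. De Loera and Onn (2006) prove that three-way transportation polytopes with three layers are universal, and we borrow their idea of copying a variable around an alternating loop. Their encoding designs all three bivariate margins. Here only one margin is free: the second comes from a product measure, and the third is dictated by a given duration model.

Section 2 sets out the notation. Section 3 derives the testable implications, Section 4 states the universality theorem, and Section 5 presents the test. Proofs are collected in the Appendix.

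## 2. Kaplan–Meier Weights and the Observed Distribution

Let $T$ and $C$ take values in $[0,\infty]$, with $Y=\min(T,C)$ finite, and let $\delta=1_{\{T\le C\}}$. The covariate vector $X\in\mathbb R^k$ has support $\mathcal X$. We write $P$ for the law of $(Y,\delta,X)$, $H$ for that of $(Y,\delta)$, and $P_X$ for that of $X$. For $d=0,1$, let
$$P^d(dy,dx)=P(Y\in dy,\delta=d,X\in dx),\qquad H^d(dy)=P(Y\in dy,\delta=d).$$
With $\mathbf x=(1,x')'$ and a known link $\Lambda$, the DR model is
$$F_{T|X}(t|x)=\Lambda(\mathbf x'\theta(t)).\tag{2.1}$$
Stute's conditions are the following.

**Assumption 2.1.** $T\perp C$.

**Assumption 2.2.** $\delta\perp X\mid T$.

Let $\mathcal S$ be the set of laws $P$ generated by some $(T,C,X)$ that satisfies both assumptions.

The following objects are defined for every $P$, whether or not it belongs to $\mathcal S$. Let $F$ and $G$ be the laws on $[0,\infty]$ with hazard measures
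$$\frac{H^1(dt)}{H(Y\ge t)}\qquad\text{and}\qquad\frac{H^0(dt)}{H(Y\ge t)-H^1\{t\}},\tag{2.2}$$
any remaining mass being placed at $\infty$. These are the population Kaplan–Meier distributions. Put $S(t)=F(t,\infty]$ and $K(t)=G[t,\infty]$. The standard product-limit identities (Peterson, 1977) are
$$H^1(dt)=K(t)F(dt),\qquad H^0(dc)=S(c)G(dc),\qquad F\{\infty\}\,G\{\infty\}=0.\tag{2.3}$$
Thus independent draws from $F$ and $G$ generate $H$. Define
$$F_*(dt,dx)=\frac{P^1(dt,dx)}{K(t)}\ \ (t<\infty),\qquad F_*(\{\infty\},dx)=\Big(1-\mathbb E\Big[\frac{\delta}{K(Y)}\,\Big|\,X=x\Big]\Big)P_X(dx).$$
This possibly signed measure has margins $F$ and $P_X$. On $\{t<\infty\}$ it is the population version of the Kaplan–Meier weighted empirical distribution, so it determines the criterion that DGS maximize.

**Remark 2.1.** Each assumption alone is compatible with every $P$. For Assumption 2.1, draw $(T,C)$ from $F\otimes G$ and then $X$ from its observed law given $(Y,\delta)$. For Assumption 2.2, set $(T,C)=(Y,\infty)$ if $\delta=1$ and $(T,C)=(\infty,Y)$ otherwise, which makes $\delta$ a function of $T$.

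## 3. Sharp Testable Implications

### 3.1. General Covariates

Under the two assumptions, all three bivariate margins of $(C,T,X)$ among the censored spells are identified. The margin of $(C,X)$ is $P^0$. Those of $(C,T)$ and $(T,X)$ are
$$R(dc,dt)=1_{\{c<t\}}G(dc)F(dt)\qquad\text{and}\qquad M=F_*-P^1.$$
The next theorem says that their compatibility is the only restriction on the data. Let $\bar{\mathcal X}$ be any closed subset of $[-\infty,\infty]^k$ that contains $\mathcal X$.

**Theorem 3.1.** *The following statements are equivalent.*

*(a) $P\in\mathcal S$.*

*(b) Some nonnegative measure $\mu(dc,dt,dx)$ has margins $R(dc,dt)$, $P^0(dc,dx)$ and $M(dt,dx)$.*

*(c) For all continuous real functions $u,v$ on $[0,\infty]\times\bar{\mathcal X}$,*
$$\int u\,dP^0+\int v\,dM\le\int\max_{x\in\bar{\mathcal X}}\{u(c,x)+v(t,x)\}\,R(dc,dt).\tag{3.1}$$

By (b), the measure $F_*(\{\infty\},\cdot)$ is nonnegative. Since its total mass is $F\{\infty\}$, we obtain a first implication.

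**Corollary 3.1.** *If $P\in\mathcal S$, then*
$$\mathbb E[\delta/K(Y)\mid X]\le1\quad a.s.,\tag{3.2}$$
*with equality when $F\{\infty\}=0$.*

The support condition of DGS gives $F\{\infty\}=0$. In that case the Kaplan–Meier weights must reproduce the covariate distribution. The next example shows that more is required, however light the censoring.

**Example 3.1.** Let $G\{1\}=G\{2\}=\gamma/2$, $G\{\infty\}=1-\gamma$ and $F\{3\}=F\{4\}=1/2$, with $0<\gamma<1$. Let $X$ be binary, with
$$P(X=1\mid Y=y)=\tfrac12+a,\ \ \tfrac12-a,\ \ \tfrac12+b,\ \ \tfrac12-b\qquad\text{for }y=1,2,3,4,$$
where $a,b\in[0,1/2]$. Equality always holds in (3.2). Condition (b) asks for numbers $q_{ct}\in[0,1]$, for $c=1,2$ and $t=3,4$, with row means $1/2\pm a$ and column means $1/2\pm b$. These means force $q_{13}-q_{24}=2(a+b)$, so $a+b\le1/2$ is necessary. The choice $q_{ct}=1/2\pm a\pm b$ shows that it is sufficient. Hence, the better the covariate predicts the duration, the less it may predict the censoring date.

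### 3.2. Binary Covariates

If $P\in\mathcal S$, then the law of $(Y,\delta,1_{\{X\in B\}})$ also satisfies Stute's conditions, for every Borel set $B$. The binary case therefore supplies necessary conditions for any covariate.

**Theorem 3.2.** *Let $X\in\{0,1\}$. Then $P\in\mathcal S$ if and only if (3.2) holds and, with $b(t)=F_*(X=1\mid T=t)$,*
$$P^0(A\times\{1\})\le\int\min\big\{G(A\cap[0,t)),\ (1-K(t))\,b(t)\big\}\,F(dt)\tag{3.3}$$
*for every Borel set $A\subset[0,\infty)$.*

Suppose that $Y$ takes the values $t_1<\dots<t_N$, as with weekly spells, and put $t_{N+1}=\infty$. The $2^N$ inequalities (3.3) can be checked as follows.

**Algorithm 3.1.** Start with the list consisting of the point $(s,z)=(0,0)$, and with $j=1$.

STEP 1. Replace each $(s,z)$ by $\big(s,\ z-F\{t_j\}\min\{s,(1-K(t_j))b(t_j)\}\big)$.

STEP 2. If $j=N+1$, stop. The inequalities hold if and only if every listed $z$ is at most zero.

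STEP 3. Add a copy of each point, shifted by $\big(G\{t_j\},P^0(\{t_j\}\times\{1\})\big)$.

STEP 4. Keep only the vertices of the least concave majorant of the list. Increase $j$ by one and return to Step 1.

Without the pruning in Step 4, the list would run through all sets $A$. The largest final value reachable from $(s,z)$ is $z$ plus a convex function of $s$, so pruning does not change the maximum. Each round adds at most one vertex, and the algorithm therefore needs $O(N^2)$ operations.

## 4. Universality in Distribution Regression

We now fix the law of $(T,X)$ and ask which laws of the censored observations can accompany it.

**Assumption 4.1.** $T$ is finite, and one of the following holds for some $t_0>0$.

(a) $P_X$ has no atoms. On an interval $I=[t_0,t_1]$, $T$ has a conditional density $f(t|x)$ that is bounded, positive and continuous in $t$. The functions $f(t|\cdot)$, $t\in I$, span an infinite-dimensional subspace of $L^2(P_X)$.

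(b) $X$ takes three values $x_1,x_2,x_3$, and $\mathbb P(T>t_0)>0$. Given $T>t_0$, the support of the random vector $(\mathbb P(X=x_i|T))_{i\le3}$ contains a neighbourhood of $(1/3,1/3,1/3)$ in the simplex.

Part (b) is met by some saturated DR models with two dummies and oscillating slopes. Part (a) requires no variation in the slopes.

**Proposition 4.1.** *Let $T$ be finite and $P_X$ atomless. Let (2.1) hold on $I=[t_0,t_1]$, $0<t_0<t_1$, with the logit, probit or complementary log-log link. Suppose that $\theta$ is continuously differentiable, that $\mathbf x'\dot\theta(t)$ is positive and bounded on $I\times\mathcal X$, and that for some $t\in I$ the index $\mathbf x'\theta(t)$ is nonconstant on a line segment contained in $\mathcal X$. Then Assumption 4.1(a) holds.*

Write $[c]$ for the unit mass at the date $c$. Given distinct dates $c_l^-,c_l^0,c_l^+$, $l=0,\dots,q$, put
$$\Delta_l=[c_l^-]-2[c_l^0]+[c_l^+].$$
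For a law $\bar P$, probability measures $\nu_1,\nu_2$ on $\mathcal X$, a scale $\varepsilon>0$ and $z\in\mathbb R^q$, define $P_z$ by
$$P_z^1=\bar P^1,\qquad P_z^0=\bar P^0+\varepsilon\Big(\Delta_0+\sum_{l=1}^qz_l\Delta_l\Big)\otimes(\nu_1-\nu_2).\tag{4.1}$$
Each coordinate of $z$ exchanges covariate values among the spells censored at three dates. The laws $P_z$ share $H$, $P_X$ and $F_*$. In particular, they have the same Kaplan–Meier weighted DR estimand and the same left-hand side in (3.2).

**Theorem 4.1.** *Let the law of $(T,X)$ satisfy Assumption 4.1, let $0<\gamma<1$, and let $\Pi\subset\mathbb R^q$ be a nonempty polytope with rational vertices. For every sufficiently large $N$ the following holds.*

*Take any $N$ dates in $[0,t_0]$, and label any $3(q+1)$ of them $c_l^-,c_l^0,c_l^+$. Let $G$ put mass $\gamma/N$ on each of the $N$ dates and mass $1-\gamma$ at $\infty$. Then there exist $\bar P\in\mathcal S$, generated by the given law of $(T,X)$ and by $C\sim G$, mutually singular $\nu_1,\nu_2$, and $\varepsilon>0$, such that $P_z$ is a probability law for all $z$ within distance one of $\Pi$, and*
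$$P_z\in\mathcal S\iff z\in\Pi.$$

For comparison, $z_l$ enters the binary inequality (3.3) through $\Delta_l(A)\in\{-2,\dots,2\}$. With a binary covariate, Stute's conditions thus restrict (4.1) only by half-spaces with normals in $\{-2,\dots,2\}^q$, whatever the number of dates. Under Assumption 4.1, every rational normal occurs.

The proof treats the assignment of censoring dates to covariate classes at each duration as a transportation problem. We construct one objective for all these problems, whose only ties are prescribed three-date exchanges. The exchanges encode the vertices of $\Pi$, and Assumption 4.1 makes each of them available at some durations.

**Corollary 4.1.** *For every law of $(T,X)$ satisfying Assumption 4.1, there is a law $P\notin\mathcal S$, with $F_*$ equal to that law, such that $(Y,\delta,1_{\{X\in B\}})$ is compatible with Stute's conditions for every Borel set $B$.*

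## 5. Testing

Let $P_n$ be the empirical law of $n$ independent observations from $P$, and let $H_n$ be its $(Y,\delta)$-margin. Define
$$\|P-Q\|=\sup_{y\in\mathbb R,\ d\in\{0,1\},\ x\in\mathbb R^k}\big|(P-Q)(Y>y,\ \delta=d,\ X\le x)\big|,\qquad \rho(P)=\inf_{Q\in\mathcal S}\|P-Q\|.$$
The independence constraint makes the minimization in $\rho(P_n)$ nonconvex. We therefore fix the two marginal laws at their Kaplan–Meier estimates $F_n$ and $G_n$, and use
$$D_n=\min\{\|P_n-Q\|:\ Q\in\mathcal S\text{ has }(Y,\delta)\text{-margin }H_n\}.$$

This is a finite linear program. Indeed, round each coordinate of $X$ under $Q$ up to the next sample value, sending values above the sample maximum to one extra point. Doing so preserves both assumptions and does not increase the distance. With $K_n(t)=G_n[t,\infty]$, the unknowns are then latent probabilities $p(t,c,x)\ge0$ subject to
$$\sum_xp(t,c,x)=F_n\{t\}G_n\{c\},\qquad\sum_{c\ge t}p(t,c,x)=K_n(t)\sum_cp(t,c,x).$$

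**Theorem 5.1.** *There is a universal constant $c_0$ such that, with $r_n=c_0\sqrt{(k+1)/n}$ and $\alpha,\beta\in(0,1)$, the following statements hold.*

*(a) $\rho(P)>0$ for every $P\notin\mathcal S$.*

*(b) For every $n$, the test that rejects when $D_n>r_n/\alpha$ has level $\alpha$ over $\mathcal S$. Its power is at least $1-\beta$ whenever $\rho(P)\ge(\alpha^{-1}+\beta^{-1})r_n$.*

*(c) For every $\rho\in(0,1/28]$ there is a law $P$ with $\rho(P)\ge\rho$ against which every level-$\alpha$ test of $\mathcal S$ has power at most $\alpha+20\rho\sqrt n$.*

The theorem needs no moment, support or continuity conditions. In particular, it does not use the tail conditions under which Kaplan–Meier integrals are asymptotically normal.

**Remark 5.1.** The critical value establishes uniform validity and the optimal rate in $n$. It is conservative, and we have not optimized $c_0$. When $Y$ and $X$ have finite supports, Theorem 3.1(b) says that a linear system with known coefficients has a nonnegative solution. This is the form of hypothesis for which Fang et al. (2023) develop bootstrap tests.

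**Remark 5.2.** Stute's conditions can be refuted but not confirmed. A law in $\mathcal S$ is also generated by conditionally independent censoring, possibly with a different $F_{T|X}$.

## Appendix: Proofs of Results

### Proof of Theorem 3.1

(a)⇒(b). Let $(T,C,X)$ generate $P$ and satisfy both assumptions. Replace $T$ by $\infty$ when it falls in $\{t:\mathbb P(C\ge t)=0\}$, and $C$ by $\infty$ when it falls in $\{c:\mathbb P(T>c)=0\}$. Almost surely this changes only the unobserved variable, and $\delta=0$ on $\{T=\infty\}$. Hence $P$ and both assumptions are preserved. By independence, the new variables have the hazards (2.2), so $T\sim F$ and $C\sim G$.

The assumptions give $\mathbb P(\delta=1|T,X)=K(T)$. The law of $(T,X)$ therefore agrees with $F_*$ on $\{t<\infty\}$. Both have $X$-margin $P_X$, so they agree everywhere. Take for $\mu$ the law of $(C,T,X)$ restricted to $\{\delta=0\}$.

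(b)⇒(a). Give $(C,T,X)$ the law
$$\mu(dc,dt,dx)+1_{\{c\ge t\}}\frac{G(dc)}{K(t)}P^1(dt,dx).$$
It generates $P$, and by (2.3) its $(c,t)$-margin is $G\otimes F$. Its $(t,x)$-margin is $M+P^1=F_*$, so $\mathbb P(\delta=1|T,X)=K(T)$.

(b)⇒(c). Integrate $u(c,x)+v(t,x)$ against $\mu$ and bound it by its maximum over $x$.

(c)⇒(b). The nonnegative measures on $[0,\infty]^2\times\bar{\mathcal X}$ with $(c,t)$-margin $R$ form a convex, weakly compact set. So do the pairs of their other two margins. If $(P^0,M)$ is not such a pair, the Hahn–Banach theorem gives continuous $u,v$ with
$$\int u\,dP^0+\int v\,dM>\sup_\mu\int\{u(c,x)+v(t,x)\}\,d\mu.$$
A measurable choice of the maximizing $x$ shows that the supremum equals the right-hand side of (3.1). This contradicts (c). ∎

### Proof of Theorem 3.2

Under (3.2), $F_*$ is a probability law, and $M_1(dt)=M(dt\times\{1\})$ equals $(1-K(t))b(t)F(dt)$. Put $P^0_1(dc)=P^0(dc\times\{1\})$. If $P\in\mathcal S$, then $\mu(A\times dt\times\{1\})$ is dominated by both $R(A\times dt)$ and $M_1(dt)$. This gives (3.3).

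Conversely, (3.3) implies, for all Borel sets $A$ and $E$,
$$P_1^0(A)-M_1(E)\le R(A\times E^c).\tag{A.1}$$
Write $u(c,x)=u(c,0)+xf(c)$ and $v(t,x)=v(t,0)-xg(t)$. By (2.3), the terms $u(c,0)$ and $v(t,0)$ cancel from (3.1), which becomes
$$\int f\,dP_1^0-\int g\,dM_1\le\int(f(c)-g(t))_+\,R(dc,dt).$$
The measures $P_1^0$ and $M_1$ have equal mass, because $F_*$ has margin $P_X$. We may thus add a common constant and assume $f,g\ge0$. The inequality follows by integrating (A.1) over $s>0$, with $A=\{f>s\}$ and $E=\{g>s\}$. ∎

### Proof of Proposition 4.1

The density $\Lambda'(\mathbf x'\theta(t))\,\mathbf x'\dot\theta(t)$ is continuous, positive and bounded. If these functions of $x$ spanned a finite-dimensional space, so would the functions $F_{T|X}(t|\cdot)$, $t\in I$. By continuity, linear relations in $L^2(P_X)$ hold throughout $\mathcal X$.

Along the segment, suitably oriented, we have $F_{T|X}(t|\cdot)=\Lambda(\alpha_t+\beta_ts)$ with $\beta_t>0$ for $t$ in a subinterval. The pairs $(\alpha_t,\beta_t)$ are distinct because the density is positive. It suffices to show that finitely many such functions of $s$ are linearly independent. By analytic continuation, any relation among them extends to the complex plane.

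For the logit link, take a term of the relation with the largest $\beta$. Its pole at $s=(i\pi-\alpha)/\beta$ belongs to no other term, a contradiction. For the other two links, differentiate the relation and let $s\to+\infty$. The term with the lexicographically smallest $(\beta,\alpha)$ dominates all the others, again a contradiction. ∎

### Proof of Theorem 4.1

Let $a_1,\dots,a_J\in\mathbb Z^{q+1}$ be the vectors $(1,z')'$, for $z$ a vertex of $\Pi$, multiplied by a positive common denominator. Then $z\in\Pi$ if and only if $(1,z')'$ is a nonnegative combination of the $a_j$.

**Step 1: loops.** We single out some dates, whose number does not depend on $N$. Each receives a *type* in $\{12,23,31\}$ and a real *level* $\ell(c)$. The *main* dates $c_l^-,c_l^0,c_l^+$ have type 12 and levels $3l-1,3l,3l+1$. Thus each $\Delta_l$ integrates both $1$ and $\ell$ to zero.

Fix $j$, and write
$$\sum_la_{jl}\Delta_l=\sum_{i=1}^r([\alpha_i]-[\alpha_i'])$$
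with main dates $\alpha_i,\alpha_i'$, repetitions allowed. Put $m=4r+1$. Define a cyclic sequence $f_1,\dots,f_{2m}$ by $f_{4i}=\alpha_i$ and $f_{4i+m}=\alpha_i'$ for $i\le r$. For every other $p\le m$, let $f_p=f_{p+m}$ be a new *auxiliary* date of type 12. Since $m$ is odd,
$$\sum_{p=1}^{2m}(-1)^p[f_p]=\sum_la_{jl}\Delta_l.\tag{A.2}$$

Take $2m$ new *link* dates $g_1,\dots,g_{2m}=g_0$, of type 23 for even indices and type 31 for odd ones. The levels of the auxiliary dates and of $g_0$ are free. The other link levels are defined by
$$\ell(f_p)+\ell(g_{p-1})+\ell(g_p)=0,\qquad p=1,\dots,2m.\tag{A.3}$$
This recursion closes up, because (A.2) gives $\sum_p(-1)^p\ell(f_p)=0$. The sets $h=\{f_p,g_{p-1},g_p\}$ are the *triples* of loop $j$, and we put $\sigma_h=(-1)^p$.

Build one loop for each $j$. Choose the free levels so that, together with $1$, they are linearly independent over $\mathbb Q$. Choose one auxiliary level above all the main levels and one below them.

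*Claim.* Distinct dates of the same type have distinct levels. Three dates, one of each type, have levels summing to zero only if they form a triple.

The type-12 levels are distinct by construction. Links of different loops involve different free levels $\ell(g_0)$, which occur in no type-12 level. Such links can neither have equal levels nor enter a common zero sum.

Now take two links of one loop. By (A.3), the difference of their levels (for equal types) or the sum of their levels (for different types) is, up to sign, the alternating sum of the $\ell(f_p)$ along a shorter arc between them. This arc has at most $m$ terms, so it contains no auxiliary date twice. Also, main positions are at least four apart.

For equal types the arc has at least two terms. It contains an auxiliary date, so the sum is nonzero. For different types the arc has odd length. If the length is at least three, the sum involves at least two free levels, whereas a type-12 level involves at most one. If the length is one, the only completion to a zero sum is the triple in (A.3). This proves the claim.

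**Step 2: an objective with prescribed ties.** Consider arrays whose rows are the $N$ dates and whose columns are three *classes*, with unit vectors $e_1,e_2,e_3$. For a date of type $ii'$, set
$$u(c,i)=\ell(c)/2,\qquad u(c,i')=-\ell(c)/2.$$
Divide the remaining dates into three groups whose sizes differ by at most one, and set $u(c,i)=0$ for $c$ in group $i$. All other entries of $u$ are *penalties*. Choose them below $-2\max|\ell|$, and such that the penalties, the free levels and $1$ are linearly independent over $\mathbb Q$.

An array with zero row and column sums is a linear combination of alternating $\pm1$ *cycles* contained in its support. With three columns, a cycle has one of the forms
$$([c]-[c'])\otimes(e_i-e_{i'}),$$
$$\pm\big\{[c]\otimes(e_1-e_2)+[c']\otimes(e_2-e_3)+[c'']\otimes(e_3-e_1)\big\},$$
with distinct dates. For a triple $h$, let $Z_h$ be the second form, with the plus sign and with $c,c',c''$ its dates of types 12, 23, 31.

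A cycle that meets a penalty has nonzero inner product with $u$. By the claim, the cycles orthogonal to $u$ are therefore exactly the $\pm Z_h$. Each link lies in exactly two triples, and these have opposite signs. Hence (A.2) gives
$$\sum_{h\in\text{loop }j}\sigma_hZ_h=\sum_la_{jl}\Delta_l\otimes(e_1-e_2).\tag{A.4}$$

**Step 3: making every tie available.** Fix a triple $h=\{c,c',c''\}$. Its levels sum to zero, so there is $v\in\mathbb R^3$ with
$$v_2-v_1=\ell(c),\qquad v_3-v_2=\ell(c'),\qquad v_1-v_3=\ell(c'').$$
In no row does a penalty maximize $u(\cdot,i)+v_i$, and each date of $h$ is tied between its two classes.

Give every date mass $1/N$. Assign each date outside $h$ to a maximizing class, and split each date of $h$ between its two classes in any positive proportions. Each resulting array maximizes $\langle u,\cdot\rangle$ among nonnegative arrays with the same margins, because it maximizes $u(\cdot,i)+v_i$ row by row. It can also be moved in both directions $\pm Z_h$. As the proportions vary, the column sums fill an open subset $U_h$ of the simplex. This set lies within $O(1/N)$ of $o=(1/3,1/3,1/3)$.

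We next find a partition $B_1,B_2,B_3$ of $\mathcal X$ such that $b(t)=(\mathbb P(X\in B_i|T=t))_{i\le3}$ satisfies
$$\mathbb P\big(T\in I^\circ,\ b(T)\in U_h\big)>0\quad\text{for every triple }h.\tag{A.5}$$
Here $I^\circ=(t_0,t_1)$ under Assumption 4.1(a), and $I^\circ=(t_0,\infty)$ under Assumption 4.1(b). In case (b), the sets $B_i=\{x_i\}$ work for large $N$.

In case (a), choose times $t_h\in I^\circ$ at which the functions $f(t_h|\cdot)$ are linearly independent. Their span contains bounded functions $\psi_h$ with $\mathbb E[\psi_h(X)|T=t_{h'}]=1_{\{h=h'\}}$. These choices do not depend on $N$. Pick $b^h\in U_h$. For large $N$,
$$\kappa(x)=o+\sum_h\psi_h(x)(b^h-o)$$
is a probability vector, and $\mathbb E[\kappa(X)|T=t_h]=b^h$.

We use the theorem of Dvoretzky et al. (1951): for finitely many atomless finite measures $Q_h$ and a measurable probability vector $\kappa$, there is a measurable partition with $Q_h(B_i)=\int\kappa_i\,dQ_h$ for all $h,i$. Applied to the laws of $X$ given $T=t_h$, it yields $b(t_h)=b^h$. Since $b$ is continuous on $I$, (A.5) follows.

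In case (a), let $\nu_i(dx)$ be proportional to $1_{B_i}(x)\min_{t\in I}f(t|x)\,P_X(dx)$. In case (b), let $\nu_i$ be the unit mass at $x_i$. In both cases there is $\eta>0$ with
$$\mathbb P(X\in dx\mid T=t,X\in B_i)\ge\eta\,\nu_i(dx),\qquad t\in I^\circ.\tag{A.6}$$

**Step 4: the law $\bar P$.** Let $\mathcal T_t$ be the set of nonnegative arrays with row sums $G\{c\}1_{\{c<t\}}$ and column sums $(1-K(t))b(t)$. Let $\mathcal O_t$ be the set of maximizers of $\langle u,\cdot\rangle$ on $\mathcal T_t$.

The set $\mathcal O_t$ is a point, or a segment parallel to a single $Z_h$. To see this, take an array in its relative interior. Its support contains the supports of all maximizers. A small multiple of any cycle in this support can be added with either sign, so the cycle is orthogonal to $u$ and equals some $\pm Z_h$. Two different triples cannot occur. They would contain two distinct dates of one type, and hence produce a cycle of the first form.

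Let $\pi_t$ be the unique point of $\mathcal O_t$, or the endpoint for which
$$\mathcal O_t=\{\pi_t+s\,\sigma_hZ_h:0\le s\le\bar s(t)\}.\tag{A.7}$$
This rule is semialgebraic in the margins, so $\pi_t$ is measurable in $t$. With $F$ the law of $T$, put
$$\bar\mu(\{c\},dt,dx)=\sum_i\pi_t(c,i)\,\mathbb P(X\in dx\mid T=t,X\in B_i)\,F(dt).$$
Let $\bar P^0$ be the $(c,x)$-margin of $\bar\mu$, and let $\bar P^1(dt,dx)=K(t)\,\mathbb P(T\in dt,X\in dx)$. Since $K\ge1-\gamma$ and $S(t_0)>0$, the measures $F$, $G$ and $F_*$ of $\bar P$ are the given laws. By Theorem 3.1, $\bar P\in\mathcal S$. Every probability law $P_z$ has the same $R$ and $M$ as $\bar P$.

By Step 3, after decreasing $\eta$, each triple $h$ has a set $I_h\subset I^\circ$ with $F(I_h)>0$ on which $b(t)\in U_h$ and (A.7) holds with $\bar s(t)\ge\eta$. These sets are disjoint, because the triple in (A.7) is unique.

Take a triple whose type-12 date is the auxiliary date with level above all main levels. For $t\in I_h$, the array $\pi_t$ assigns every main date wholly to class 2. For the auxiliary level below all main levels, it assigns them to class 1. By (A.6), $\bar P^0(\{c\}\times\cdot)$ thus dominates a positive multiple of $\nu_1+\nu_2$ at every main date. For small $\varepsilon$, $P_z$ is then a probability law for all $z$ within distance one of $\Pi$.

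**Step 5: the equivalence.** Suppose $P_z\in\mathcal S$, and take $\mu$ from Theorem 3.1(b). Write $\mu(\{c\}\times dt\times B_i)=\pi_t'(c,i)F(dt)$. Then $\pi_t'\in\mathcal T_t$ for almost every $t$, and
$$\int(\pi_t'-\pi_t)\,F(dt)=\varepsilon\Big(\Delta_0+\sum_{l=1}^qz_l\Delta_l\Big)\otimes(e_1-e_2).\tag{A.8}$$
The right-hand side is orthogonal to $u$, while $\langle u,\pi_t'-\pi_t\rangle\le0$. Hence $\pi_t'\in\mathcal O_t$ for almost every $t$. By (A.7), the left-hand side equals $\sum_hs_h\sigma_hZ_h$ with all $s_h\ge0$.

The link rows of (A.8) vanish, so $s_h$ takes a common value $w_j$ along loop $j$. By (A.4) and the linear independence of the $\Delta_l$, we get $\varepsilon(1,z')'=\sum_jw_ja_j$. Thus $z\in\Pi$.

Conversely, let $z\in\Pi$. Then $\varepsilon(1,z')'=\sum_jw_ja_j$ with $0\le w_j\le\varepsilon$. Let $\tilde Z_h(dc,dx)$ be $Z_h$ with each $e_i$ replaced by $\nu_i$, and set
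$$\mu=\bar\mu+\sum_jw_j\sum_{h\in\text{loop }j}\sigma_h\tilde Z_h(dc,dx)\,F(dt\mid I_h).$$
Both margins of each $\tilde Z_h$ vanish, so $\mu$ has margins $R$ and $M$. By (A.4), its third margin is $P_z^0$. For $t\in I_h$, (A.7) shows that $\pi_t\ge\eta$ in the cells where $\sigma_hZ_h$ is negative. By (A.6), $\mu\ge0$ as soon as $\varepsilon\le\eta^2\min_hF(I_h)$. Hence $P_z\in\mathcal S$. ∎

### Proof of Corollary 4.1

Apply Theorem 4.1 to the triangle $\Pi$ with vertices $(0,0)$, $(3,0)$ and $(0,1)$. Let $z^*=(3/2,1/2)$, the midpoint of the edge with normal $(1,3)$. Every nonzero $w\in\{-2,\dots,2\}^2$ satisfies $w'z^*<\max_{\zeta\in\Pi}w'\zeta$. These finitely many inequalities persist at some $z\notin\Pi$ near $z^*$, and $P_z\notin\mathcal S$.

Fix Borel sets $A$ and $B$. Under $P_\zeta$, inequality (3.3) for the covariate $1_{\{X\in B\}}$ depends on $\zeta$ only through the term
$$\varepsilon\,(\nu_1(B)-\nu_2(B))\,\{\zeta_1\Delta_1(A)+\zeta_2\Delta_2(A)\}$$
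on its left-hand side. This term is a nonnegative multiple of $w'\zeta$ for some $w\in\{-2,\dots,2\}^2$. The inequality holds on $\Pi$, so it holds at $z$. Condition (3.2) does not depend on $\zeta$, and Theorem 3.2 completes the proof. ∎

### A Stability Lemma

For a law $H$ of $(Y,\delta)$, let $\xi$ be an independent uniform variable on $(0,1)$. On $\{Y=y\}$, put
$$W=H(Y>y)+(1-\delta)\,\xi H^0\{y\}+\delta\,(H^0\{y\}+\xi H^1\{y\}).$$
Then $W$ is uniform on $(0,1)$. Let $\Psi_H(h)=\mathbb P(W\le h,\delta=1)$, and let
$$\Gamma_H=\{(\Psi_H(h),\,h-\Psi_H(h)):0\le h\le1\}.$$
This is the monotone curve traced by $(H^1(y,\infty),H^0(y,\infty))$ as $y$ decreases. Each jump is filled by raising the second coordinate and then the first.

For another law $H'$, put
$$e=\Psi_{H'}-\Psi_H,\qquad\tau=\sup_{y,d}|(H-H')(Y>y,\delta=d)|.$$
If $(m_1,m_0)\in\Gamma_{H'}$, monotonicity places $\Psi_{H'}(h)$ between $m_1$ and $h-m_0$. Therefore
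$$|e(h)|\le\max\{|m_1-\Psi_H(h)|,\ |m_0-h+\Psi_H(h)|\}.\tag{A.9}$$
Every point of $\Gamma_H$ is within $\tau$, in each coordinate, of a point of $\Gamma_{H'}$. Since also $0\le\Psi_H(h),\Psi_{H'}(h)\le h$, we have $|e(h)|\le\min(h,\tau)$.

**Lemma A.1.** *Let $P\in\mathcal S$ have $(Y,\delta)$-margin $H$. For every $H'$ there is $Q\in\mathcal S$ with margin $H'$ and*
$$\|P-Q\|\le8\tau+4\int_0^1\frac{|e(h)|}{h}\,dh.$$

**Proof.** Primes denote objects built from $H'$. Let $U,V$ be independent uniform variables, and set
$$T=\inf\{t:S(t)\le U\},\qquad C=\inf\{c:K(c+)\le V\}.$$
Define $T',C'$ from the same $U,V$. The two pairs generate $H$ and $H'$.

*The censoring regions.* Put
$$L(h)=\int_h^1\frac{d\Psi_H(w)}{w},\qquad s(h)=\exp\{-L(h)\},\qquad\kappa(h)=h/s(h).$$
Both $s$ and $\kappa$ are nondecreasing, and we extend them to $h=0$ by continuity. Evaluating the product integrals of (2.2) shows that $(s,\kappa)$ equals $(S(y),K(y+))$ at $h=H(Y>y)$, and equals $(S(y),K(y))$ at $h=H(Y\ge y)-H^1\{y\}$.

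If $\delta=1$, then $U\ge S(T)$ and $V\le K(T)$. If $\delta=0$, then $U<S(C)$ and $V\ge K(C+)$. The curve $(s,\kappa)$ thus separates the two cases: almost surely, $\delta=1$ if and only if $-\log U<L(UV)$. The map $(U,V)\mapsto(UV,-\log U)$ has unit Jacobian, so
$$\mathbb P(\delta\ne\delta')=\int_0^1|L'(h)-L(h)|\,dh.$$
Integration by parts gives
$$L'(h)-L(h)=e(1)-\frac{e(h)}h+\int_h^1\frac{e(w)}{w^2}\,dw.$$
Consequently,
$$h\,|L'(h)-L(h)|\le2\tau,\qquad\mathbb P(\delta\ne\delta')\le\tau+2\int_0^1\frac{|e(h)|}{h}\,dh.\tag{A.10}$$

*The risk sets.* With $h=H(Y>y)$, the event $\{Y>y\}$ is the rectangle $\mathcal R(h)=(0,s(h))\times(0,\kappa(h))$, of area $h$. Likewise $\{Y'>y\}=\mathcal R'(h')$, where $|h-h'|\le2\tau$. The rectangles $\mathcal R'(h')$ and $\mathcal R'(h)$ are nested. The symmetric difference of $\mathcal R(h)$ and $\mathcal R'(h)$ has area $2h(1-\exp\{-|L'(h)-L(h)|\})$. By (A.10),
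$$\mathbb P(\{Y>y\}\,\triangle\,\{Y'>y\})\le6\tau.\tag{A.11}$$

*The covariates.* Attach $X$ to $(T,C)$ using the latent law constructed in the proof of (b)⇒(a) in Theorem 3.1. Condition on $U$, and write $\omega=F_*(\cdot\mid T)$, $a=K(T)$ and $a'=K'(T')$. Almost surely, $\delta=1_{\{V<a\}}$ and $\delta'=1_{\{V<a'\}}$. The covariate has law $\omega$ given any value $V<a$, and also given the event $\{V>a\}$.

If $a'\le a$, put $X'=X$. If $a'>a$, keep $X'=X$ on $\{V<a\}$, and draw $X'$ from $\omega$ on $\{a<V<a'\}$. Given $\{V>a'\}$, the law of $X$ is within total variation distance $(a'-a)/(1-a')$ of $\omega$. On this event, let $X'\sim\omega$ be maximally coupled with $X$.

In both cases $X'$ has law $\omega$ given $(U,\delta')$. Hence $\mathbb P(\delta'=1|U,X')=K'(T')$, and $(T',C',X')$ satisfies both assumptions. Moreover,
$$\mathbb P(\delta\ne\delta'\text{ or }X\ne X')\le2\,\mathbb E|a-a'|=2\,\mathbb P(\delta\ne\delta').$$
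Let $Q$ be the law of $(Y',\delta',X')$. The last display, (A.10) and (A.11) give the bound. ∎

### Proof of Theorem 5.1

(a) Suppose that $P_m\in\mathcal S$ and $\|P_m-P\|\to0$. Apply Lemma A.1 to $P_m$, taking for $H'$ the margin $H$ of $P$. Since $\int_0^1\min(h,\tau)h^{-1}dh\to0$ as $\tau\to0$, we obtain $Q_m\in\mathcal S$ with margin $H$ and $\|Q_m-P\|\to0$. These laws share $K$ and $R$ with $P$, and $Q_m^d\to P^d$ weakly.

Take $\bar{\mathcal X}=[-\infty,\infty]^k$. For continuous $v$,
$$\int v\,dM=\int\frac{v(t,x)-v(\infty,x)}{K(t)}\,P^1(dt,dx)+\int v(\infty,x)\,P_X(dx)-\int v\,dP^1.$$
The function $1/K$ belongs to $L^1(H^1)$, where it can be approximated by bounded continuous functions. Every $Q_m^1$ has time margin $H^1$, so the approximation error is uniform in $m$. Hence (3.1) passes from $Q_m$ to $P$, and $P\in\mathcal S$.

(b) For each $d$, the sets defining $\|\cdot\|$ have Vapnik–Chervonenkis dimension at most $k+1$. The expected uniform deviation over a class of dimension $v$ is at most a universal constant times $\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). Thus, for a universal $c_1$ and every $P$,
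$$\mathbb E\|P_n-P\|\le c_1\sqrt{(k+1)/n}.$$

Let $P\in\mathcal S$, and apply Lemma A.1 with $H'=H_n$. Since $\tau\le\|P_n-P\|$,
$$D_n\le9\|P_n-P\|+4\int_0^1\frac{|e(h)|}h\,dh.$$
Attach to each observation its variable $W_i$, built from $H$. Almost surely, increasing order of the $W_i$ is decreasing order of the $Y_i$, with censored observations first among ties. Therefore the point with coordinates
$$m_d=\frac1n\sum_{i=1}^n1_{\{W_i\le h,\ \delta_i=d\}},\qquad d=1,0,$$
lies on $\Gamma_{H_n}$. Its mean is $(\Psi_H(h),h-\Psi_H(h))$, and its two variances sum to at most $h/n$. By (A.9), $\mathbb E|e(h)|\le\sqrt{h/n}$. Hence
$$\mathbb ED_n\le9c_1\sqrt{(k+1)/n}+8/\sqrt n\le r_n,\qquad c_0=9c_1+8.$$
Markov's inequality gives the level. For any $P$ we have $D_n\ge\rho(P)-\|P_n-P\|$, and a second use of Markov's inequality gives the power.

(c) Let $X_1$ be the first covariate. Under both assumptions $\mathbb P(\delta=1|T,X)=K(T)$, and $K(t)\le1-\mathbb P(Y\le1,\delta=0)$ for $t>1$. Every $Q\in\mathcal S$ therefore satisfies
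$$Q(Y>1,\delta=1,X_1\le0)\le\{1-Q(Y\le1,\delta=0)\}\,Q(X_1\le0).\tag{A.12}$$

For $0\le\eta\le1/4$, let $P_{(\eta)}$ be the following law. The variables $\delta$ and $X_1$ are Bernoulli$(1/2)$, with $P_{(\eta)}(\delta=1,X_1=0)=1/4+\eta$. Also $Y=1+\delta$, and the other covariates vanish. Then $P_{(0)}\in\mathcal S$.

If $Q\in\mathcal S$ and $\|Q-P_{(\eta)}\|=s\le1$, then (A.12) gives $1/4+\eta-s\le(1/2+2s)^2$. Hence $\eta\le7s$, and $\rho(P_{(\eta)})\ge\eta/7$. The Kullback–Leibler divergence of $P_{(\eta)}$ from $P_{(0)}$ is at most their chi-square divergence, $16\eta^2$. By Pinsker's inequality, the power of a level-$\alpha$ test at $P_{(\eta)}$ is at most $\alpha+\eta\sqrt{8n}$. Take $\eta=7\rho$. ∎
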